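# THE RATE OF CONVERGENCE OF TANGENTIAL APPROXIMATION FOR SYSTEMS WITH MANY SUBSYSTEMS

Claude

*Autonomous unpublished manuscript*

This study bounds the number of iterations that Dantzig-Wolfe decomposition needs to reduce the error of its master value by a factor $\epsilon$. The system is concave, with $k$ subsystems and $m$ coupling constraints, and the master problems are assumed to have optimal solutions and multipliers. If each subsystem has at most $p$ extreme plans, the number is $O(p\min\{k,\,m\log(1/\epsilon)\})$, whatever the data. For separable concave programs with linear constraints, $p$ is replaced by $\log(\rho/\epsilon)$, where $\rho$ compares the spread of the subsystems' profits with the initial error. For subsystems of dimension $d\ge 3$ the number is $O_d(\min\{k,m\}(\rho/\epsilon)^{(d-2)/2})$. When the master may contain linear activities of its own and $m\ge2$, the first bound is sharp up to a constant, the second is sharp for large $\rho$, and the exponent in the third is sharp. By duality the results apply to the lower bounds computed by multicut Benders decomposition and by outer approximation over three-dimensional cones. They also give a linear rate, independent of $k$, for a primal piecewise approach that retains the regions it has visited.

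DECOMPOSITION is meant for systems with many parts, so one would like to know whether coordination slows down as parts are added. GEOFFRION [11] considered the concave program

$$\text{maximize}\ \sum_{i=1}^k f_i(x_i)\quad\text{subject to}\quad x_i\in X_i,\qquad \sum_{i=1}^k g_i(x_i)\ge b\in R^m. \tag{1}$$

He described three approaches to it (tangential approximation, large-step subgradient, and piecewise), each of which can be directed by resources or by prices. He left open their rates of convergence, their relative efficiency, and the growth of the work with $k$ and $m$.

The best known of the six is price-directive tangential approximation. It is the method of DANTZIG AND WOLFE [6, 7], and in dual form it is KELLEY's method [13] with a separate cut for each subsystem. In the linear case the standard bound, due to BIRGE AND LOUVEAUX [4], is $1+k(p-1)$ iterations. That bound allows the subsystems to delay the method one after another. In the nonlinear case convergence is known in great generality [3], and separate cuts are known to help greatly in practice [12, 14]. On the other hand, Kelley's method can need exponentially many steps to find a good point of a general convex function (reference 15, Sec. 3.3.2).

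Logarithmic dependence on the accuracy is available from other algorithms, which replace the master problem by the computation of a center [8, 10, 15]. Our subject is the classical method itself, with no stabilization and with any choice among optimal multipliers. Let $N(\epsilon)$ be the number of iterations after which the error of the master value is at most $\epsilon\le1/4$ times its initial value. Under the assumptions of Section 2, we prove the following.

| Plan set of each subsystem | Upper bound on $N(\epsilon)$, up to a constant |
|---|---|
| At most $p$ extreme points | $p\,\min\{k,\ m\log(1/\epsilon)\}$ |
| Any compact convex set of dimension $2$ | $\log(\rho/\epsilon)\,\min\{k,\ m\log(1/\epsilon)\}$ |
| Any compact convex set of dimension $d\ge3$ | $(\rho/\epsilon)^{(d-2)/2}\min\{k,m\}$ |

The number $\rho$ is defined in (6), and only the last constant depends on $d$. Thus in the linear case the error is halved in a number of iterations that depends neither on $k$ nor on the data. In the nonlinear case the dependence on accuracy is governed by the dimension of one subsystem, however large the master may be.

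## 1. ORGANIZATION, CONTENT, NOTATION

SECTION 2 proves the inequality on which the upper bounds rest. Its nearest ancestor is CLARKSON's observation [5] that adding all violated constraints to a relaxed linear program always adds a member of a fixed optimal basis. That argument does not by itself remove the dependence on $k$, because an optimal basis here involves every subsystem. We apply it instead to each term of a decomposition into elementary vectors [17]. Such decompositions are familiar from the analysis of cycle canceling [1].

Section 3 applies the inequality to tangential approximation. The nonlinear case needs a geometric lemma, whose proof borrows an inequality from RADZIK's analysis of Newton's method [16] and a packing device from DUDLEY [9]. Section 4 constructs the worst cases.

Section 5 turns to resource direction. It shows that four of Geoffrion's other approaches can need a number of iterations proportional to $k$ with a single resource, and it modifies the piecewise approach so as to remove this dependence. Section 6 records what remains open.

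A dot denotes the inner product. A *plan* is a pair $z=(\alpha,y)\in R\times R^m$ consisting of a payoff and a contribution to the coupling constraints. Its *profit* at prices $\lambda$ is $\alpha+\lambda\cdot y$.

## 2. THE MASTER PROBLEM AND THE EXCHANGE INEQUALITY

IT IS convenient to write the system as

$$\text{maximize}\ \sum_{i=0}^k\alpha_i\quad\text{subject to}\quad \sum_{i=0}^k y_i=b,\qquad (\alpha_i,y_i)\in Z_i, \tag{P}$$

where the sets $Z_i$ are convex. The set $Z_0$ holds the activities of the center, such as slack variables and system variables, and is known from the start.

To obtain (1), let $Z_0=\{(0,y):y\le0\}$ and let $Z_i$ be the convex hull of $\{(f_i(x),g_i(x)):x\in X_i\}$. By concavity, a feasible solution of $(P)$ then gives a feasible solution of (1) of at least the same value.

The *master problem* at iteration $t=0,1,\dots$ is $(P)$ with each $Z_i$ replaced by a convex subset $Z_i^t$, where $Z_0^t=Z_0$ and $Z_i^t\subseteq Z_i^{t+1}$. Two assumptions are in force throughout.

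A1: $(P)$ has an optimal solution $z^*$, of value $V^*$.

A2: Each master has an optimal solution $z^t$, of value $V_t$, and a multiplier vector $\lambda^t$. That is, $z_i^t$ maximizes $\pi_t(\alpha,y)\triangleq\alpha+\lambda^t\cdot y$ over $Z_i^t$ for every $i$.

When the masters are linear programs, A2 follows from A1 and the feasibility of the first master. The *error* $G_t\triangleq V^*-V_t$ is nonnegative and nonincreasing, and $N(\epsilon)$ is the first $t$ with $G_t\le\epsilon G_0$.

Fix tolerances $\eta_1,\dots,\eta_k\ge0$ with sum $\eta$, and put $\eta_0=0$. Call subsystem $i$ *short* at iteration $t$ if

$$\pi_t(z_i^*)>\pi_t(z_i^t)+\eta_i .$$

The center is never short. Notice that the comparison is with the one fixed plan $z_i^*$, and not with the best response to the current prices.

THEOREM 1. *Suppose that no subsystem is short at more than $q$ iterations. Then $G_{kq}\le\eta$, and for all $s\ge0$ and $N\ge1$,*

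$$\sum_{t=s}^{s+N-1}(G_t-\eta)\le(m+1)\,q\,G_s. \tag{2}$$

*In particular,*

$$G_{s+N}\le\eta+(m+1)\,q\,G_s/N. \tag{3}$$

*Proof.* At one of the iterations $0,\dots,kq$ no subsystem is short. There $G_t=\sum_i\pi_t(z_i^*-z_i^t)\le\eta$, which proves the first assertion.

Write $z_i^*-z_i^s=(\gamma_i,u_i)$, so that $\sum u_i=0$ and $\sum\gamma_i=G_s$. The vector of ones lies in the pointed cone

$$\Big\{c\in R^{k+1}:c\ge0,\ \sum_i c_iu_i=0\Big\}.$$

It is therefore a finite sum of vectors $c^e$ on extreme rays, each of which has at most $m+1$ nonzero components. Call $c^e$ an *exchange*, call the indices in its support its *members*, and let $\gamma(e)=\sum_ic_i^e\gamma_i$ be its *gain*.

The gains add up to $G_s$. Each is nonnegative, since otherwise the plans $z_i^*-c_i^e(z_i^*-z_i^s)$ would form a feasible solution better than $z^*$.

Fix $t\ge s$. Call an exchange *blocked* if one of its members is short at $t$, and let $c$ be the sum of the unblocked exchanges. Then $0\le c_i\le1$, and $c_i=0$ whenever $i$ is short. Also $\pi_t(z_i^t-z_i^s)\ge0$, because $z_i^s\in Z_i^t$. Hence

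$$V_t-V_s=\sum_i\pi_t(z_i^t-z_i^s)\ \ge\ \sum_ic_i\,\pi_t(z_i^t-z_i^s)\ \ge\ \sum_ic_i\,\pi_t(z_i^*-z_i^s)-\eta .$$

Since $\sum c_iu_i=0$, the last sum is the total gain of the unblocked exchanges. Therefore

$$G_t-\eta\le\sum_{e\text{ blocked at }t}\gamma(e).$$

Each exchange is blocked at no more than $(m+1)q$ iterations. Summing over $t$ gives (2), and (3) follows because $G_t$ is nonincreasing. ∎

Repeated use of (3) with $N=2(m+1)q$ gives

$$G_{2(m+1)qj}\le2^{-j}G_0+2\eta,\qquad j=0,1,\dots. \tag{4}$$

It remains to bound $q$, and this is a question about one subsystem at a time.

## 3. THE TANGENTIAL APPROXIMATION APPROACH

LET EACH subsystem have a compact convex *plan set* $C_i$. We allow $Z_i$ to be either $C_i$ itself or the cone generated by $C_i$.

PRICE-DIRECTIVE TANGENTIAL APPROXIMATION

*Step 1.* Choose a finite list of plans from each $C_i$ such that the first master is feasible. Put $t=0$.

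*Step 2.* Let $Z_i^t$ be the convex hull of the $i$th list, or the cone generated by the list if $Z_i$ is a cone. Solve the master for $z^t$ and $\lambda^t$.

*Step 3.* For each $i$, find a plan that maximizes $\pi_t$ over $C_i$, and add it to the list if its profit exceeds $\pi_t(z_i^t)$. If nothing is added, stop. Otherwise increase $t$ by 1 and return to Step 2.

If the procedure stops, then $G_t=0$, and we regard the last iteration as repeated forever.

### 3.1 Linear Subsystems

THEOREM 2. *Suppose that each $C_i$ has at most $p$ extreme points and that Step 3 returns extreme points. Then for $0<\epsilon<1$,*

$$N(\epsilon)\le p\,\min\{k,\ 2(m+1)\lceil\log_2(1/\epsilon)\rceil\}.$$

*Proof.* Take all $\eta_i=0$. A subsystem that is short adds an extreme point that was not on its list, so we may take $q=p$. Apply Theorem 1 and (4). ∎

### 3.2 Nonlinear Subsystems

The *dimension* of a subsystem is that of the affine hull of $C_i$. In (1) it is at most $n+1$ if the subsystem has $n$ variables and $g_i$ is linear, or if the subsystem enters only $n$ coupling constraints. In particular, a separable concave program with linear constraints has subsystems of dimension at most 2.

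For a linear functional $u$ and a compact convex set $C$, let

$$W_C(u)\triangleq\max_{x\in C}u(x)-\min_{x\in C}u(x). \tag{5}$$

Write $z_i^*=\theta_ix_i^*$ with $x_i^*\in C_i$ and $\theta_i\ge0$, taking $\theta_i=1$ when $Z_i=C_i$. Let $\rho\ge1$ be any number such that

$$\sum_{i=1}^k\theta_iR_i\le\rho\,G_0,\qquad\text{where}\quad R_i\triangleq\sup_tW_{C_i}(\pi_t). \tag{6}$$

Such a number exists when $G_0>0$ and the prices are bounded. In (1), for example, suppose the initial lists contain a solution of value $\bar V$ whose slack vector $\sigma$ is positive. Then $\lambda^t\ge0$ and $\lambda^t\cdot\sigma\le V^*-\bar V$ for all $t$.

THEOREM 3. *Assume* (6), *and let $0<\epsilon<1$.*

A. *If every subsystem has dimension at most $2$, then*

$$N(\epsilon)\le\big[14+4\log_2(\rho/\epsilon)\big]\,\min\{k,\ 2(m+1)\lceil\log_2(2/\epsilon)\rceil\}.$$

B. *If every subsystem has dimension at most $d$, where $d\ge3$, then*

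$$N(\epsilon)\le c_d\,(\rho/\epsilon)^{(d-2)/2}\min\{k,m\},$$

*with $c_d$ depending only on $d$.*

No smoothness or strict concavity is required. The proof depends on the following lemma.

LEMMA. *Let $C$ be a compact convex set of dimension at most $d$, let $x^*\in C$, and let $0<\delta\le1$. Suppose that $x_j$ maximizes the linear functional $u_j$ over $C$ for $j=1,\dots,N$, and that*

$$u_l(x^*-x_j)>\delta\,W_C(u_l)\qquad\text{whenever } j<l. \tag{7}$$

*Then $N\le6+4\log_2(1/\delta)$ if $d=2$, and $N\le c_d\,\delta^{-(d-2)/2}$ if $d\ge3$.*

*Proof.* Translate so that $x^*=0$, and write $W$ for $W_C$. The hypotheses are unchanged if a functional is multiplied by a positive number.

In both cases we shall choose coordinates $x=(\alpha,\xi)$ in which the functionals under study have the form $u_j(x)=\alpha+s_j\cdot\xi$ and satisfy $W(u_j)\ge1$. Put

$$\psi(s)=\delta+\max_{(\alpha,\xi)\in C}(\alpha+s\cdot\xi),\qquad \psi_j=\psi(s_j).$$

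The function $\psi$ is convex and at least $\delta$, and $\xi_j$ is a subgradient of it at $s_j$. Since $\psi_j+\xi_j\cdot(s_l-s_j)=\delta+u_l(x_j)$, condition (7) gives

$$\xi_j\cdot(s_j-s_l)>\psi_j\qquad\text{whenever } j<l. \tag{8}$$

*The case $d=2$.* We may assume $N\ge3$, so that $x_1\ne0$. Choose coordinates with $x_1=(-1,0)$. For $l\ge2$, condition (7) with $j=1$ lets us scale $u_l$ to the required form, and it then gives $1\le W(u_l)<1/\delta$. Consequently $\delta\le\psi_l\le2/\delta$.

By (8), $\xi_j\ne0$ for $2\le j<N$. Consider those of these indices for which $\xi_j>0$. If $j<l$ are two of them, convexity and (8) give

$$\psi_j\ge\psi_l+\xi_l(s_j-s_l)>\psi_l+\psi_j\,\xi_l/\xi_j .$$

Thus $\psi_l/\psi_j+\xi_l/\xi_j<1$, and so $\psi_l\xi_l<\psi_j\xi_j/4$.

Let $D$ be the maximum of $|\xi|$ on $C$. Then $|s_j-s_N|D\le W(u_j-u_N)<2/\delta$, and (8) yields $\xi_j>\delta^2D/2$. All the products $\psi_j\xi_j$ therefore lie between $\delta^3D/2$ and $2D/\delta$, so there are at most $2+2\log_2(1/\delta)$ of them. The indices with $\xi_j<0$ are counted in the same way. Adding the indices $1$ and $N$ gives the bound.

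*The case $d\ge3$.* Sets of smaller dimension obey smaller bounds, so assume that $C$ has dimension $d$, and put $n=d-1$. Below, $c$ denotes various constants depending only on $d$. We use John's theorem: a centrally symmetric convex body in $R^d$ lies, in suitable linear coordinates, between the balls of radii $1$ and $\sqrt d$.

Apply this to $C-C$. Then $W(u)\ge|u|$, and $|x|\le\sqrt d$ on $C$. Discard $u_1$, and divide the other functionals, which are nonzero, into $2d$ classes by the position and sign of a coordinate of largest absolute value. It suffices to count one class. After relabeling the coordinates and scaling, its members have the required form with $s_j\in[-1,1]^n$.

Divide the class into groups by the condition $H\le\psi_j<5H/4$, where $H=\delta(5/4)^a$ and $a=0,1,\dots$. Take a group with at least two members, and let $K$ be the convex hull of its points $s_j$. Since $\psi\le5H/4$ on $K$,

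$$\xi_j\cdot(s-s_j)\le H/4\qquad\text{for all } s\in K. \tag{9}$$

Give the affine hull of $K$ a new Euclidean structure in which $K-K$ lies between the balls of radii $1$ and $\sqrt n$. In this structure, represent the functional $\xi_j$ as $\gamma_je_j$, with $\gamma_j\ge 0$ and $e_j$ a unit vector. Then $\gamma_j$ is at most the maximum of $\xi_j$ on $K-K$, which is at most $2d$. By (8), $\gamma_j>H/\sqrt n$ for every member but the last.

Discard the last member, and form subgroups by the condition $\gamma<\gamma_j\le2\gamma$, where $\gamma=d,d/2,d/4,\dots$. Fix a nonempty subgroup and put $\beta=H/\gamma$, so that $H/d\le\beta\le2\sqrt n$. For $j<l$ in the subgroup, (8) and (9) give

$$(e_j-e_l)\cdot(s_j-s_l)>\beta/2-\beta/4=\beta/4 .$$

Since $|v+v'|^2\ge4\,v\cdot v'$, the points $s_j+e_j$ are more than $\sqrt\beta$ apart. By (9), their distances from $K$ lie between $1-\beta/4$ and $1$.

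If $\beta\le1$, the disjoint balls of radius $\sqrt\beta/2$ about these points lie in the shell where the distance from $K$ differs from $1$ by at most $3\sqrt\beta/4$. By Steiner's formula this shell has volume at most $c\sqrt\beta$. As its dimension is at most $n$, the subgroup has at most $c\beta^{-(n-1)/2}$ members. If $\beta>1$ the same bound holds, because $\beta$ and the diameter of $K$ are bounded.

Since $n\ge2$, the sums over $\gamma$ and over $H$ are geometric. The first is at most $cH^{-(n-1)/2}$, which also covers the discarded member because $H\le d+1$. The second is at most $c\,\delta^{-(n-1)/2}$. ∎

*Proof of Theorem* 3. For $0<\delta\le1$ take $\eta_i=\delta\theta_iR_i$, so that $\eta\le\delta\rho G_0$. Suppose subsystem $i$ is short at $t$. Then every plan $x$ on its list satisfies $\pi_t(x_i^*-x)>\delta R_i$. This is immediate when $Z_i=C_i$. When $Z_i$ is a cone it follows from $\pi_t(x)\le0=\pi_t(z_i^t)$. Moreover, a maximizer of $\pi_t$ over $C_i$ is then added to the list. The iterations at which $i$ is short therefore satisfy (7), and the Lemma bounds $q$.

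For part A, take $\delta=\epsilon/(4\rho)$, and apply Theorem 1 and (4) with $j=\lceil\log_2(2/\epsilon)\rceil$.

For part B, the choice $\delta=\epsilon/\rho$ gives the bound with the factor $k$. For the other bound, suppose $G_s\le2^{1-j}G_0$, and take $\delta=2^{-j-1}/\rho$. By (3), a further $4(m+1)q$ iterations bring the error to at most $2^{-j}G_0$, where $q\le c_d(2^{j+1}\rho)^{(d-2)/2}$. Sum this geometric progression over $1\le j\le\lceil\log_2(1/\epsilon)\rceil$. ∎

### 3.3 Cutting-Plane Methods

Let $w_i(\lambda)$ and $w_i^t(\lambda)$ be the supremal profits over $Z_i$ and $Z_i^t$, and put

$$F(\lambda)=\sum_{i=0}^kw_i(\lambda)-\lambda\cdot b,\qquad F_t(\lambda)=\sum_{i=0}^kw_i^t(\lambda)-\lambda\cdot b .$$

Under A2, $V_t=\min F_t$, and the multipliers of the master are the minimizers of $F_t$. The procedure is thus Kelley's method for minimizing $F$ with separate cuts, and $V_t$ is its lower bound. In two-stage stochastic programming, $\lambda$ is the first-stage decision and the subsystems are the scenarios.

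COROLLARY 1. *Consider minimizing*

$$c\cdot\lambda+\sum_{i=1}^k\ \max_{1\le j\le p}(\alpha_{ij}+y_{ij}\cdot\lambda)$$

*over a nonempty polytope in $R^m$. Suppose that $c$ is integral, and that the coefficients of the cuts and of the polytope's inequalities are integers of absolute value at most $U\ge2$. Start with at least one cut for each $i$, and always take the lexicographically least minimizer of the master. Then the multicut method stops at an exact optimum within*

$$O\big(mp\,[\log k+m^2\log(mU)]\big)$$

*iterations.*

*Proof.* Consider the hyperplanes that define the polytope, together with those on which two cuts of one subsystem agree. The lexicographically least minimizers $\lambda^t$ of $F_t$ and $\lambda^*$ of $F$ are vertices of this arrangement. By Cramer's rule, the coordinates of a vertex have absolute value at most $\Delta=(2mU)^m$ and a common denominator at most $\Delta$. The values of $F$ and $F_t$ there have the same denominator. Unequal values, or unequal coordinates, therefore differ by at least $\Delta^{-2}$.

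Add $\sum_j\zeta^j\lambda_j$ to the objective, where $\zeta=1/(8\Delta^3)$. The perturbed values order the pairs (value, vertex) lexicographically, and they separate distinct pairs by at least $\zeta^m/(2\Delta^2)$. Hence the given run is also a run for the perturbed problem, whose initial error is at most $2kU(1+m\Delta)$.

By Theorem 2, the perturbed error falls below $\zeta^m/(2\Delta^2)$ within the stated number of iterations. At that point $(F_t(\lambda^t),\lambda^t)=(F(\lambda^*),\lambda^*)$, and no cut is violated. ∎

COROLLARY 2. *Consider minimizing a linear function over a polytope in $R^m$, subject to $A_i\lambda+a_i\in K_i$ for $i=1,\dots,k$, where each $K_i\ne R^3$ is a closed convex cone in $R^3$. Suppose some point of the polytope is mapped into the interior of every $K_i$. Fix a compact base $B_i$ of each dual cone. At each iteration, add for every violated cone the most violated inequality $x\cdot(A_i\lambda+a_i)\ge0$ with $x\in B_i$. Then the values of the linear relaxations obey the bound of Theorem* 3A.

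*Proof.* Let $Z_i$ be the cone generated by $C_i=\{(-a_i\cdot x,\,-A_i^{\top}x):x\in B_i\}$, a set of dimension at most 2. Let $b=0$, and let $Z_0$ consist of the affine minorants of the objective on the polytope. Then $(P)$ is the dual of the given problem. By the interior-point hypothesis it has an optimal solution and the same value. The prices stay in the polytope, so each $R_i$ is finite. ∎

The restriction to three dimensions still admits all second-order cone constraints, which split into three-dimensional ones [2], as well as the exponential and power cones.

## 4. SHARPNESS OF THE BOUNDS

BOTH constructions take $b=0$ and start each list with the zero plan alone. The center is specified by finitely many *data points* $(\mu,h_\mu)$ through

$$Z_0=\{(\alpha,y):\alpha+\mu\cdot y\le h_\mu\ \text{for every data point}\}.$$

By linear programming duality, $w_0$ is the lower convex envelope of the data. Hence, for a linear function $\Phi$, the minimizers of $w_0+\Phi$ form the convex hull of those $\mu$ at which $h_\mu+\Phi(\mu)$ is least. The multipliers will be unique at every iteration that we count.

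### 4.1 Linear Subsystems of Dimension Two

THEOREM 4. *Let $m\ge2$, $p\ge2$, and $k\ge1$. There is a system with polyhedral $Z_0$, whose subsystems have dimension at most $2$ and at most $p$ extreme plans, for which* (6) *holds with $\rho=m6^p$ and*

$$N(\epsilon)\ge(p-1)\min\Big\{k,\ \lfloor m/2\rfloor\log_{60}\frac1{2\epsilon}\Big\}\qquad\text{for all } 0<\epsilon<1/2 .$$

For $\epsilon\le1/4$ this matches Theorem 2 up to an absolute constant. Taking $p=\lfloor\log_6(\rho/m)\rfloor$ shows that it also matches Theorem 3A whenever $\rho\ge\max\{36m^2,1/\epsilon\}$.

*Proof.* Put $r=\lfloor m/2\rfloor$ and $\Gamma_i=60^{-(i-1)/r}$ for $1\le i\le k$. Choose $r$ disjoint pairs of coordinates, numbered $0,\dots,r-1$. If $i-1=jr+c$ with $0\le c<r$, let $\mu_i$ and $a_i$ vanish outside pair $c$, and on that pair let

$$\mu_i=(10^{-j},\,20^{-j}),\qquad a_i=(2\cdot10^{j},\,-20^{j}).$$

Then $a_i\cdot\mu_s=0$ unless $s-i=nr$ for an integer $n$, in which case $a_i\cdot\mu_s=2\cdot10^{-n}-20^{-n}$. This product equals $1$ for $i=s$, is nonnegative for $i<s$, and is nonpositive for $i>s$. Summing geometric series gives

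$$\sum_{i<s}a_i\cdot\mu_s<\frac29,\qquad \sum_{i>s}\Gamma_i\,|a_i\cdot\mu_s|<\frac{\Gamma_s}2 . \tag{10}$$

*The subsystems.* Put $\tau_l=2-l/p$ and $M_l=p\,3^{p-l}$. Let $C_i$ be the convex hull of the zero plan, the *final plan* $\Gamma_i(0,2a_i)$, and the *decoys* $\Gamma_iM_l(-\tau_l,a_i)$ for $1\le l\le p-2$. Writing $\sigma=a_i\cdot\lambda$, we have

$$w_i(\lambda)=\Gamma_i\max\{0,\ 2\sigma,\ M_1(\sigma-\tau_1),\dots,M_{p-2}(\sigma-\tau_{p-2})\}.$$

For $\sigma\le1$ this equals $\Gamma_i\max\{0,2\sigma\}$. At $\sigma=\tau_{l-1}$ the unique best plan is decoy $l$, because $3^{p-l}$ exceeds $4$ and exceeds $(j+1)3^{p-l-j}$ for $j\ge1$. At $\sigma=\tau_{p-2}$ the unique best plan is the final one.

*The center.* Let $0<\kappa<1/2$ be small. The data points are the origin, with value $0$, and the points $\tau\mu_s$ for $\tau\in\{1,2\}$ and $1\le s\le k$, with values

$$-(1+\kappa\tau)\Gamma_s-2\tau\sum_{i<s}\Gamma_i\,a_i\cdot\mu_s .$$

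For $1\le n\le k$ put

$$\Phi_n(\lambda)=2\sum_{i<n}\Gamma_i\,a_i\cdot\lambda+\kappa\Gamma_n\,a_n\cdot\lambda .$$

We claim that $w_0+\Phi_n$ has minimum $-\Gamma_n$, attained exactly on the segment from $\mu_n$ to $2\mu_n$. The sum $h_\mu+\Phi_n(\mu)$ equals $-\Gamma_n$ at both ends of this segment, and it equals $0$ at the origin. At the other data points $\tau\mu_s$, evaluate it first with $\kappa=0$, using (10).

(a) If $s<n$, it equals $-\Gamma_s+2\tau\sum_{s\le i<n}\Gamma_i\,a_i\cdot\mu_s>0$.

(b) If $n<s<n+r$, it equals $-\Gamma_s>-\Gamma_n$.

(c) If $s\ge n+r$, it equals $-\Gamma_s-2\tau\sum_{n\le i<s}\Gamma_i\,a_i\cdot\mu_s\ge-(1/60+8/9)\Gamma_n>-\Gamma_n$.

These finitely many strict inequalities persist for small $\kappa$, which proves the claim. The computation in (a), with $n=k+1$, likewise shows that $w_0+2\sum_{i\le k}\Gamma_i\,a_i\cdot\lambda$ is nonnegative and vanishes only at the origin. Since this function is at most $F$ and $F(0)=0$, we have $V^*=0$.

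*The iterations.* Suppose that the subsystems $i<n$ have listed all their plans, that subsystem $n$ has listed zero and its first $l$ decoys, and that the others have listed only zero. This holds initially with $n=1$ and $l=0$. Then

$$F_t(\lambda)\ge\big[w_0(\lambda)+\Phi_n(\lambda)\big]+\big[w_n^t(\lambda)-\kappa\Gamma_n\,a_n\cdot\lambda\big],$$

with equality on the segment from $\mu_n$ to $2\mu_n$. On the domain of $w_0$ we have $a_n\cdot\lambda\le2$, and there the second bracket is least exactly when $a_n\cdot\lambda=\tau_l$. Hence the unique minimizer of $F_t$ is $\lambda^t=\tau_l\mu_n$, and $G_t=(1+\kappa\tau_l)\Gamma_n$.

At these prices no subsystem $i>n$ has a plan of positive profit. Subsystem $n$ adds its next decoy, or its final plan if $l=p-2$. By induction, each subsystem $n$ in turn occupies $p-1$ iterations, during which $G_t>\Gamma_n$. Since $G_0<2$, the lower bound follows.

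Finally, the prices used, including the last price $0$, satisfy $-2\cdot20^j\le a_i\cdot\lambda^t\le2$, where $j=\lfloor(i-1)/r\rfloor$. Thus $R_i\le5\cdot20^j\,\Gamma_iM_1\le5\cdot3^{-j}M_1$. Summing gives $\sum R_i\le7.5\,rM_1\le m6^p$, while $G_0>1$. ∎

### 4.2 Subsystems of Higher Dimension

THEOREM 5. *Let $d\ge3$ and $0<\epsilon\le1/12$. There is a system with polyhedral $Z_0$, $m=d$, and three subsystems of dimension at most $d$, for which* (6) *holds with $\rho=4$ and $N(\epsilon)\ge c'_d\,\epsilon^{-(d-2)/2}$. Here $c'_d>0$ depends only on $d$.*

*Proof.* Put $\zeta=4\epsilon$. Choose a maximal set of unit vectors $u_0,\dots,u_{N-1}$ in $R^{d-1}$ whose pairwise inner products are at most $1-2\zeta$. The balls of radius $2\sqrt\zeta$ about them cover the sphere, so $N\ge c'_d\,\epsilon^{-(d-2)/2}$.

Write $\lambda=(s,u)\in R\times R^{d-1}$. The plans of the three subsystems are the affine functions appearing in

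$$w_1=\max\{0,1\},\qquad w_2=\max\Big\{0,\ \max_{1\le l<N}\kappa3^{-l}(l-s)\Big\},$$

$$w_3=\max\Big\{0,\ \zeta,\ \max_{0\le j<N}(u_j\cdot u-1+2\zeta)\Big\},$$

where $\kappa=\zeta/N$. The data points of the center are $(j,u_j)$, with values $\kappa'j^2$. Here $\kappa'>0$ is so small that $2N\kappa'<\kappa3^{-N}$ and $\kappa'N^2<\zeta/2$.

We show by induction that $\lambda^t=(t,u_t)$ for $t<N$. At each earlier point $(j,u_j)$, the unique best plan of subsystem 2 is the one with $l=j+1$, and that of subsystem 3 is the one containing $u_j$. Hence $w_2^t$ and $w_3^t$ both vanish at $(t,u_t)$. Everywhere, $w_3^t\ge0$ and $w_2^t\ge2\kappa't(t-s)$. The function $w_1^t$ is constant. At the $j$th data point,

$$\kappa'j^2+2\kappa't(t-j)=\kappa'\big[t^2+(j-t)^2\big],$$

which is least only for $j=t$. So $(t,u_t)$ is the unique minimizer of $F_t$.

Thus $V_0=0$, and $V_t<1+\zeta/2$ for $t<N$. On the other hand, $1+\zeta\le V^*\le F(0,u_0)\le1+3\zeta\le2$. Hence $G_t>\zeta/2\ge\epsilon G_0$ for $t<N$. On the domain of $w_0$ the three profit spreads are at most $1$, $1$, and $2$, so $\rho=4$ is admissible. ∎

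## 5. RESOURCE-DIRECTIVE APPROACHES

LET $v_i(y_i)$ be the optimal payoff of subsystem $i$ under the allocation $y_i$. Resource-directive tangential approximation is Kelley's method applied to $\sum v_i(y_i)$. In the reading of Section 3.3, the whole allocation takes the place of $\lambda$. Its dimension is $km$, so the bounds above retain a factor $k$. We show first that this factor is real.

### 5.1 Dependence on the Number of Subsystems

In the large-step and piecewise approaches of reference 11, the direction chosen is a feasible one of greatest initial improvement among those whose components lie in $[-1,1]$. The large-step approach maximizes along this direction. The piecewise approach changes the current region of linearity wherever the direction requires it, and then maximizes over the current regions. Its price-directive version moves between adjacent regions of linearity of the dual function.

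THEOREM 6. *Each of the three resource-directive approaches, and the price-directive piecewise approach, can need $\Omega(k)$ iterations to reduce its error by a fixed factor. This occurs with one resource and at most three linear pieces per subsystem.*

*Proof.* Here let $y_i$ denote the amount received, so that the coupling constraint is $\sum y_i\le b$.

For tangential approximation, take $b=1$, $0\le y_i\le1$, and $\delta=1/(16k)$. Let $v_k(y)=y/2$, and let $v_i(y)=s_i\min\{y,\delta\}$ for $i<k$, where $2>s_1>\dots>s_{k-1}>1$. Start from $y_i=\delta/2$. For $1\le t<k$, the $t$th master gives $\delta$ to each subsystem $i<t$ and the remainder to subsystem $t$. Its value exceeds $1$, and the true payoff of its allocation is below $1/8$. The optimum lies between $1/2$ and $5/8$.

For the other approaches, take a seller with payoff $y$ on $[0,k]$, and $k$ buyers with

$$v_i(y)=\min\{4y,\ s_iy,\ s_i\}\quad\text{on } [-1,2],\qquad s_i=3-i/k .$$

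Let $b=k$. Initially the seller holds everything, and each buyer is at $0$ with current region $[-1,0]$. When buyers $1,\dots,t$ hold one unit each, the unique best direction transfers the resource from the seller to buyer $t+1$. Both resource-directive approaches then transfer exactly one unit. The error after $t$ iterations is $\sum_{i>t}(s_i-1)\ge k-t$, and initially it is below $2k$.

At a price $\lambda\in[1,4]$, the dual function of this example exceeds its minimum by $\sum_i\max\{0,\lambda-s_i\}$. Started at $\lambda=3$, the price-directive piecewise approach reaches $s_t$ after $t$ iterations. For $t\le k/2$, at least a quarter of the initial error remains. ∎

The sixth approach is steepest descent on the dual function. We do not analyze it. Steepest descent is already known to be liable to fail on nondifferentiable convex functions [18].

### 5.2 A Cumulative Piecewise Approach

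Two changes remove the dependence on $k$ from the piecewise approach. Regions are retained once they have been visited, and every subsystem that can profit from a new region receives one.

Return to the sign convention of (1), and let $Z_i=\{(\alpha,y):\alpha\le v_i(y)\}$ be closed. Suppose the domain of $v_i$ is the union of at most $p$ closed convex regions, on each of which $v_i$ has an explicit formula. This is so for the linear and the strictly concave quadratic subsystems of reference 11.

CUMULATIVE PIECEWISE APPROACH

*Step 1.* Given a feasible allocation, record for each subsystem a region containing its share. Put $t=0$.

*Step 2.* Let $Z_i^t$ be the closed convex hull of the part of $Z_i$ that lies over the recorded regions. Solve the master for $(\alpha^t,y^t)$ and $\lambda^t$.

*Step 3.* Solve each subsystem at the allocation $y_i^t$. If $v_i(y_i^t)>\alpha_i^t$, record a region containing $y_i^t$. Otherwise, if $v_i(y)+\lambda^t\cdot y$ increases in some direction from $y_i^t$, record a region containing an initial segment in that direction. If nothing is recorded, stop. Otherwise increase $t$ by 1 and return to Step 2.

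THEOREM 7. *Under* A1 *and* A2, *every allocation $y^t$ is feasible, and its payoff is within $\epsilon G_0$ of the optimum for all*

$$t\ge2(m+1)\,p\,\lceil\log_2(1/\epsilon)\rceil .$$

*Proof.* Since $Z_i^t\subseteq Z_i$, the allocation is feasible and its payoff is at least $V_t$. Take all $\eta_i=0$. If subsystem $i$ records nothing, then by concavity $z_i^t$ maximizes $\pi_t$ over $Z_i$, so the subsystem is not short. If it records a region, that region carries a plan more profitable than $z_i^t$, and so it is new. Hence we may take $q=p$ in (4). ∎

There is a version for arbitrary concave $f_i$ and $g_i$ when $X_i$ is polyhedral. Hold at most $n$ of the constraints of each $X_i$ as equalities in the first master. Whenever the master's $x_i$ fails to maximize $f_i+\lambda^t\cdot g_i$ over $X_i$, release at least one of these equalities permanently. A subsystem can then be short at most $n$ times. Under A1 and A2, it follows that $2(m+1)n\lceil\log_2(1/\epsilon)\rceil$ iterations suffice.

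## 6. DISCUSSION

We conclude with the limits of these results and some questions that they raise.

### 6.1 What Is Measured

The bounds concern the master value. In Dantzig-Wolfe decomposition a feasible solution of at least this value is in hand at every iteration. In a cutting-plane method it is the lower bound. Except in Corollary 1, no rate is asserted for the opposite bound $F(\lambda^t)$. If $w_0$ is strongly convex with modulus $\mu$ and $F(\lambda^*)=V^*$, however, then

$$V^*\ge F_t(\lambda^*)\ge V_t+\tfrac\mu2\,|\lambda^t-\lambda^*|^2 ,$$

so the squared distance of the trial point from $\lambda^*$ is at most $2G_t/\mu$.

We have also counted iterations and not arithmetic operations. The masters grow with $k$, and $p$ may be exponential in the size of a subsystem.

### 6.2 Research Opportunities

The examples of Section 4 place substantial structure in $Z_0$. It would be useful to know whether the bounds improve when the master contains only slack variables and starts with one plan per subsystem. For $d\ge3$ we have shown that the exponent is sharp, but not the factor $\min\{k,m\}$. Finally, Theorem 7 relies on remembering regions. Whether some choice of improving feasible direction gives a linear rate independent of $k$ while keeping only one region per subsystem remains open.
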